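# A Short Proof of the Hardness of Learning Unions of Subsequence Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The strings that contain a given string $w$ as a subsequence form the subsequence language $L(w)$. Write $S^k$ for the class of unions of at most $k$ such languages. Matsumoto and Shinohara proved that the consistency problem for $S^k$ is NP-complete for every fixed $k\ge1$. Their proof quotes the case $k=1$, and derives the case $k\ge2$, over three letters, from the hardness of $k$-term DNF. We replace both cases by one direct reduction from Vertex Cover, verified by counting letters and by the pigeonhole principle. It works over every alphabet with at least two letters and uses only $k+1$ positive examples. Neither number can be lowered unless $\mathrm P=\mathrm{NP}$. We also give short proofs of their theorems on query learning and on the reduction from DNF.

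## 1 Introduction

The subsequence language $L(w)$ consists of the strings from which $w$ can be obtained by deleting symbols. Let $S$ be the class of these languages, $S^k$ the class of unions of at most $k$ of them, and $S^*$ the class of all finite unions. The consistency problem for $S^k$ asks whether some language in $S^k$ contains all the given positive examples and none of the given negative ones.

Matsumoto and Shinohara [8, Theorem 5] proved that this problem is NP-complete for each $k\ge1$, where the alphabet has three letters when $k\ge2$. It follows that $S^k$ is not properly PAC learnable in polynomial time unless $\mathrm{RP}=\mathrm{NP}$. We take this as the main theorem of their paper. Its proof rests on two separate hardness theorems.

The first is the case $k=1$, which is quoted there without proof. This case has been studied repeatedly [3, 5, 6, 9, 10]. In particular, it is known to be hard with two letters and two positive examples; see Middendorf [9] and also [4, Theorem 15]. The second is the NP-completeness of the consistency problem for $k$-term DNF, $k\ge2$, due to Pitt and Valiant [12]. To use it, Matsumoto and Shinohara code assignments over $\{0,1,\#\}$, add an example that forces every useful string of a hypothesis into a normal form, and translate these strings back into terms. This route cannot cover $k=1$, because consistency for a single term is decidable in polynomial time.

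In Section 4 we prove the theorem for all $k\ge1$ at once, over any alphabet with at least two letters. The only outside result in the proof is the NP-completeness of Vertex Cover [7]. We need no Boolean formulae, no normal form for hypotheses, and no distinction between $k=1$ and $k\ge2$. There are $k+1$ positive examples, so two of them must contain the same string of the hypothesis. Counting ones shows which two they are, and the shared string then marks a small vertex cover.

Two ingredients have precedents. Coding a set by optional symbols between delimiters is a standard device, used also in [8]. Taking the complements of the sets to be hit as negative examples appears in a Hitting Set reduction of Fijalkow and Lagarde [2, Theorem 8], where the alphabet is unbounded and a bound on the size of the hypothesis is part of the input. For $k=1$ our construction may be close to those of [5, 6, 9, 10], whose proofs we have not compared with ours, and we claim no priority for that case. Our contribution is the single short argument for all $k$.

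To cover the other theorems of [8] as well, Section 3 treats learning with queries, and Section 4 includes a two-letter version of the reduction from DNF to $S^*$. The algorithms in Section 3 are those of [8], and only their analysis is shortened. Our theorems are numbered as in [8].

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. We write $s\preceq u$ if $s$ is a subsequence of $u$. An *occurrence* of $s$ in $u$ is a set of positions of $u$ that spells $s$ from left to right. Put
$$L(s)=\{u\in\Sigma^*\mid s\preceq u\},\qquad L(H)=\bigcup_{s\in H}L(s)$$
for a string $s$ and a finite set $H$ of strings. The members of $H$ are its *bases*. We write $H\in S$ if $|H|=1$, $H\in S^k$ if $|H|\le k$, and $H\in S^*$ for any finite $H$.

In exact learning [1], an algorithm must find a set $H$ with $L(H)=L(H_*)$, where $H_*$ is an unknown target. It may be given two kinds of query.

1. A *membership query* on a string $w$ reports whether $w\in L(H_*)$.
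2. An *equivalence query* on a set $H$ either confirms that $L(H)=L(H_*)$ or returns a *counterexample*, a string in exactly one of the two languages.

In PAC learning [14], an algorithm receives labelled examples drawn from an unknown distribution. With probability at least $1-\delta$ it must return a hypothesis of error at most $\varepsilon$. Its time must be polynomial in $1/\varepsilon$, $1/\delta$, the length of the examples and the description length of the target. Learning is *proper* if the hypothesis must be given as a member of the class being learned. Otherwise any hypothesis that can be evaluated in polynomial time is allowed.

A *vertex cover* of a graph is a set of vertices that meets every edge. Given a graph and an integer $t$, it is NP-complete to decide whether there is a vertex cover of size at most $t$ [7].

## 3 Learning with queries

The algorithms of [8] are built on the procedure in Figure 1, a counterpart for strings of the reduction step in Angluin's algorithm for monotone DNF [1]. Its correctness can be seen directly by following one occurrence of a base.

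```
Procedure Shrink(w)
  for each position of the input w, from right to left, do
    ask whether the current string without that position is in L(H*);
    if so, delete the position;
  return the current string
```
*Figure 1: Extracting a base from a positive example.*

**Theorem 1.** On input $w\in L(H_*)$, *Shrink* returns a base $s\in H_*$ with $s\preceq w$. It makes $|w|$ membership queries and takes $O(|w|^2)$ time.

**Proof.** The current string never leaves $L(H_*)$, so the output contains an occurrence of some $s\in H_*$. This occurrence was present throughout the run. Every position outside it therefore received the answer "yes" and was deleted. So the output is $s$. Each of the $|w|$ queries takes $O(|w|)$ time to write. $\square$

**Theorem 2.** A target $\{s\}\in S$ can be identified in $O(l^2)$ time with at most $dl+l+1$ membership queries and no equivalence queries, where $l=|s|$ and $d=|\Sigma|$.

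**Proof.** Let $p$ list each letter of $\Sigma$ once. Query $p^0,p^1,p^2,\dots$ until the answer is "yes". Since $s\preceq p^l$, this takes at most $l+1$ queries and gives a positive example of length at most $dl$. Apply *Shrink* to it. $\square$

**Theorem 3.** A target $H_*\in S^*$ can be identified in $O(mn^2+m^2n)$ time with at most $n+1$ equivalence queries and $mn$ membership queries, where $n=|H_*|$ and $m$ is the greatest length of a counterexample received.

**Proof.** Start with $H=\emptyset$. Whenever the equivalence query on $H$ returns a counterexample $w$, add $\mathit{Shrink}(w)$ to $H$. As long as $H\subseteq H_*$, we have $w\in L(H_*)-L(H)$, so Theorem 1 shows that the added string is in $H_*-H$. Hence the inclusion persists, and there are at most $n$ additions. Each costs at most $m$ membership queries, $O(m^2)$ time for *Shrink*, and $O(mn)$ time to write the next hypothesis. $\square$

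## 4 Hardness results for PAC learning

From now on $\Sigma$ contains two distinct letters $0$ and $1$. Let $V=\{1,\dots,n\}$. The *code* of a set $A\subseteq V$ is
$$w_A=b_1b_2\cdots b_n,\qquad b_i=\begin{cases}10&\text{if } i\in A,\\ 0&\text{if } i\notin A.\end{cases}$$
It has $|A|$ ones and $n$ zeros, and $i\in A$ exactly when the $i$-th zero directly follows a one.

**Lemma 1.**

(a) For $A,B\subseteq V$, we have $w_A\preceq w_B$ if and only if $A\subseteq B$.

(b) If $s\preceq w_V$ and $s$ has at most $t$ ones, then $s\preceq w_C$ for some $C\subseteq V$ with $|C|\le t$.

**Proof.** (a) Both codes have $n$ zeros, so only ones may be deleted. Deleting ones from $w_B$ gives exactly the codes of the subsets of $B$.

(b) Fix an occurrence of $s$ in $w_V$, and delete from $w_V$ the ones that it does not use. $\square$

Part (a) already gives a prediction-preserving reduction [13] from DNF to $S^*$. As in [8], the resulting hypothesis need not be a DNF formula.

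**Theorem 4.** Let $|\Sigma|\ge2$. If $S^*$ is PAC learnable in polynomial time, then so is DNF, not necessarily properly.

**Proof.** Number the literals $1,\dots,n$. Regard a term as its set $T$ of literals, and an assignment as the set $A$ of literals that it makes true. The assignment satisfies the term exactly when $T\subseteq A$, that is, when $w_T\preceq w_A$. Hence $A$ satisfies a formula $\psi$ exactly when $w_A\in L(\{w_T\mid T\text{ is a term of }\psi\})$. Run the learner for $S^*$ on the coded examples, and compose its hypothesis with the map $A\mapsto w_A$. $\square$

We come to the main theorem. Let $Y$ and $N$ be disjoint nonempty finite sets of strings, the positive and negative examples. A set $H$ is *consistent* with $(Y,N)$ if $Y\subseteq L(H)$ and $N\cap L(H)=\emptyset$. The *consistency problem for $S^k$* asks whether some $H\in S^k$ is consistent with a given pair $(Y,N)$.

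**Theorem 5.** Let $|\Sigma|\ge2$. For every fixed $k\ge1$, the consistency problem for $S^k$ is NP-complete, even when all examples are binary and $|Y|=k+1$.

**Proof.** A base that occurs in no positive example can be discarded. So it suffices to guess at most $k$ subsequences of positive examples and test them, and the problem is in NP.

Let $(V,E)$ and $t$ be an instance of Vertex Cover, with $V=\{1,\dots,n\}$. We may assume that $E\ne\emptyset$ and $1\le t\le n$, and, after adding isolated vertices, that $n\ge k$. Put
$$c=(0^n1)^t\,0^n,\qquad z_j=1^{n+j}\,0^{n-j}\quad(1\le j<k),$$
and
$$\begin{aligned}
Y&=\{\,c,\ w_V,\ 1z_1,\ \dots,\ 1z_{k-1}\,\},\\
N&=\{\,w_{V-e}\mid e\in E\,\}\cup\{\,z_1,\ \dots,\ z_{k-1}\,\}.
\end{aligned}$$
These sets can be written in polynomial time. The letter counts in Figure 2 show that they are disjoint and that $|Y|=k+1$.

| string | label | ones | zeros |
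|---|---|---|---|
| $c$ | positive | $t$ | $(t+1)n$ |
| $w_V$ | positive | $n$ | $n$ |
| $1z_j$ | positive | $n+j+1$ | $n-j$ |
| $w_{V-e}$ | negative | $n-2$ | $n$ |
| $z_j$ | negative | $n+j$ | $n-j$ |

*Figure 2: The examples in the reduction.*

Suppose first that $C$ is a vertex cover with $|C|\le t$, and let
$$H=\{w_C,\ 1z_1,\ \dots,\ 1z_{k-1}\}.$$
We have $w_C\preceq w_V$. Also $w_C\preceq c$, because $w_C$ has at most $t$ ones and each of its runs of zeros has length at most $n$. Thus $Y\subseteq L(H)$. No base occurs in a negative example:

- $w_C\not\preceq w_{V-e}$ by Lemma 1(a), since $C$ meets $e$;
- $w_C\not\preceq z_j$, since $z_j$ has fewer than $n$ zeros;
- each $1z_j$ has length $2n+1$, and so is longer than every negative example.

Conversely, suppose that $H\in S^k$ is consistent with $(Y,N)$. By the pigeonhole principle, some $s\in H$ occurs in two of the $k+1$ positive examples. Take these two in the order in which $Y$ is listed. If the later one were $1z_j$, then the earlier one, and hence $s$, would have at most $n+j$ ones. But a subsequence of $1z_j=1^{n+j+1}0^{n-j}$ with at most $n+j$ ones is a subsequence of the negative example $z_j$, which is impossible. So the two examples are $c$ and $w_V$.

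Since $s\preceq c$, the string $s$ has at most $t$ ones. Lemma 1(b) gives a set $C$ with $|C|\le t$ and $s\preceq w_C$. If $C$ missed an edge $e$, we would have $s\preceq w_C\preceq w_{V-e}\in N$, contrary to consistency. Hence $C$ is a vertex cover. $\square$

Both restrictions in Theorem 5 are best possible unless $\mathrm P=\mathrm{NP}$. Every language $L(H)$ that contains $Y$ also contains $L(Y)$. So when $|Y|\le k$, it is enough to test $H=Y$. Over a one-letter alphabet, it is enough to test the single shortest string of $Y$.

The consequence for learning follows by the standard argument of Pitt and Valiant [12], which we recall.

**Corollary 1.** Let $|\Sigma|\ge2$ and fix $k\ge1$. Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time algorithm properly PAC learns $S^k$.

**Proof.** Suppose that there is such a learner. Given $(Y,N)$, list the labelled examples, repeating some so that the length $q$ of the list is the least power of two with $q\ge|Y|+|N|$. Run the learner on uniform draws from the list, with $\varepsilon=1/(2q)$ and $\delta=1/2$. Stop it at its time bound for targets with at most $k$ bases, each no longer than the longest example. Accept if and only if it has returned a consistent member of $S^k$.

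If no consistent set exists, we never accept. If one exists, then one exists within the size bound, and it serves as the target. With probability at least $1/2$ the output then has error below $1/q$, and so is consistent. Thus the problem of Theorem 5 is in RP, and $\mathrm{RP}=\mathrm{NP}$. $\square$

## 5 Conclusion

One reduction from Vertex Cover shows that the consistency problem for $S^k$ is NP-complete for every fixed $k\ge1$, with two letters and $k+1$ positive examples. The same coding of sets gives the reduction from DNF. Figure 3 collects the statements proved here.

Matsumoto and Shinohara also asked whether membership queries alone suffice to identify $S^*$. They do not: Mousawi, San Pietro and Zilles [11, Theorem 4] show that this already fails for targets known to have either one or two bases.

| class | exact learning | PAC learning, for $\lvert\Sigma\rvert\ge2$ |
|---|---|---|
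| $S$ | at most $dl+l+1$ membership queries | not properly in polynomial time unless $\mathrm{RP}=\mathrm{NP}$ |
| $S^k$, $k\ge1$ fixed | as for $S^*$ | not properly in polynomial time unless $\mathrm{RP}=\mathrm{NP}$ |
| $S^*$ | at most $n+1$ equivalence and $mn$ membership queries | at least as hard as predicting DNF |

*Figure 3: The results of Sections 3 and 4, with $d,l,m,n$ as in Theorems 2 and 3.*
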